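# Polynomial Minimax Rates for Deep Nonparametric Regression with Gaussian Functional Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

A Hölder functional of a Gaussian random curve can in general be learned only at a logarithmic rate. The usual notions of intrinsic dimension do not explain how deep neural networks (DNNs) could do better, because they grow with the number of retained scores. We introduce a notion that need not grow. The *predictive dimension* of a group of scores counts the bits that must be kept about the group to preserve prediction accuracy. Suppose that the scores can be merged along an unknown hierarchy in steps of dimension at most $d$, and that truncation to $K$ scores has squared bias $O(K^{-\beta})$. We prove that the minimax prediction error is, up to logarithmic factors,
$$n^{-\frac{2}{2+d}\cdot\frac{\beta}{1+\beta}}$$
for every $\beta$ at least as large as the value that Hölder continuity guarantees. The exponent is the product of Stone's exponent and that of functional linear regression. A ReLU network fitted to estimated principal component scores attains it adaptively, without eigenvalue gaps. On the same class, linear estimators and shallow networks of polynomial size converge at best logarithmically.

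## 1. Introduction

When a scalar outcome is predicted from a curve, the covariate has infinitely many relevant coordinates. Index and additive models overcome this by prescribing the form of the regression functional. Without such a form, rates are typically powers of $1/\log n$.

Zhou, Hong, Ding & Wang (2026) recently studied DNNs in this setting. They obtained optimal polynomial rates in functional linear and generalized linear models, and a logarithmic pointwise lower bound for Hölder functionals. They asked whether DNNs can converge polynomially in functional nonparametric regression, and they identified two obstacles. The intrinsic dimension used in composition theory increases with the truncation level, even in a single-index model. The effective Minkowski dimension of a Gaussian curve also diverges. They further asked when depth improves the rate.

Some restriction is unavoidable, since the prediction error over all Lipschitz functionals is logarithmic (Liu, 2026). We restrict the dimension of the covariate *as seen through the regression functional*: two values of a group of scores are close if exchanging them barely changes the prediction. A Lipschitz single-index functional then gives every group dimension at most one, whatever its size. We assume no formula for the functional, no representation as a composition, and no knowledge of the coordinates in which it is simple.

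We determine the minimax rate under this restriction and show that a DNN attains it. The main tool is an inequality that turns separate summaries of nested groups into one hierarchical predictor, with errors that add in squares however deep the hierarchy is. We also show that depth makes the difference between polynomial and logarithmic convergence.

Section 2 reviews related work, Section 3 states the results, and Section 4 gives examples. Proofs are in the Appendix.

## 2. Background and Literature Review

### 2.1. Nonparametric Regression with Functional Covariates

Logarithmic rates are studied by Ferraty & Vieu (2006), Mas (2012) and Meister (2016). For Gaussian covariates with eigenvalues of order $k^{-a}$, Liu (2026) proves that the minimax squared prediction error over bounded Lipschitz functionals has order $(\log n)^{-(a+1)}$.

Polynomial rates are known under several kinds of assumptions:

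- a specified form, such as an index model (Chen et al., 2011; Zhou et al., 2026, Proposition A.1);
- curves on a finite-dimensional manifold (Lin & Yao, 2021), which excludes Gaussian designs of infinite rank;
- supersmoothness or holomorphy (Jirak et al., 2025; Hoang et al., 2026), or smoothness that increases along the coordinates (Okumoto & Suzuki, 2022).

The functionals considered here have no specified form and need not be differentiable.

### 2.2. Deep Networks and Intrinsic Dimension

DNNs adapt to compositions of smooth functions (Schmidt-Hieber, 2020; Kohler & Langer, 2021), to covariates of small Minkowski dimension (Nakada & Imaizumi, 2020; Zhang et al., 2023), and to both together (Nagler & Langer, 2026). The composition results concern a fixed number of smooth components. Here the number of components grows polynomially with $n$, which changes the exponent.

The closest antecedent of our method is the hierarchical singular value decomposition (Grasedyck, 2010; Oseledets, 2011), used for learning by Michel & Nouy (2022). It combines low-rank approximations across nested groups of variables. Lemma 3.5 is a nonlinear counterpart, with quantization in place of rank. It can also be read as an approximate Myhill–Nerode theorem. Its proof uses the forward–backward martingale decomposition of Lyons & Zheng (1988), as applied by Naor et al. (2006). A related inequality for products of projections underlies the quantum union bound of Gao (2015).

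Separations between one and two hidden layers in growing dimension are due to Eldan & Shamir (2016) and Daniely (2017); see Bortolotto et al. (2026) for Gaussian inputs. Our shallow lower bound follows that line of work.

## 3. Deep Regression under Finite Predictive Dimension

We observe $n$ independent pairs from $Y=f(X)+\varepsilon$, with $X\in\mathcal L^2[0,1]$. The prediction error is $\mathfrak R(\hat f,f)=\mathbb E_*\{\hat f(X^*)-f(X^*)\}^2$, where $X^*$ is a new covariate.

**Assumption 3.1.** $X$ is centered Gaussian, and its covariance operator $\Gamma$ has eigenvalues $\lambda_k\asymp k^{-a}$ with $a>1$. The error $\varepsilon$ is standard normal and independent of $X$.

**Assumption 3.2.** For some $p\in(0,1]$, $|f|\le1$ and $|f(x)-f(y)|\le\|x-y\|^p$.

A *$K$-term expansion* is a representation
$$X=\sum_{k=1}^K\zeta_kv_k+R,$$
where the $v_k$ are fixed curves, $\zeta\sim N(0,I_K)$, and $R$ is an independent Gaussian remainder. Standardized principal component scores give one example. Standardized increments of Brownian motion give another.

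Fix a constant $A\ge2$ and write $[K]=\{1,\dots,K\}$. A group $I\subset[K]$ has *predictive dimension at most $r$* if, for every $\delta\in(0,1]$, some statistic $T=T(\zeta_I,R)$ with at most $(A/\delta)^r$ values satisfies
$$\mathbb E\operatorname{Var}\{f(X)\mid T,\zeta_{I^c},R\}\le\delta^2.\tag{1}$$
Thus about $r\log_2(1/\delta)$ bits can replace the whole group at a root mean squared cost of $\delta$. The statistic may be any measurable function.

A *hierarchy* is a rooted tree obtained by splitting $[K]$ into at least two parts, and continuing until only singletons remain. It has fewer than $2K$ nodes.

**Assumption 3.3.** For every $K$ there are a $K$-term expansion and a hierarchy such that

(i) $\mathbb E\operatorname{Var}\{f(X)\mid\zeta\}\le AK^{-\beta}$;

(ii) each non-root node $I$ has predictive dimension at most some $r_I\ge0$, and the $r_I$ of the children of any node sum to at most $d$.

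The expansion and hierarchy may depend on $f$ and $K$, and both are unknown. For principal component scores, part (i) with $\beta=pa$ follows from Assumption 3.2 when $A$ is large enough (Lemma A.1).

Let $\mathfrak F(d,\beta)$ be the class of functionals satisfying Assumptions 3.2 and 3.3. We take $\beta>0$ and $d\ge2/p$, the dimension of two scalar arguments of a $p$-Hölder function. Put
$$\gamma=\frac{2}{2+d}\cdot\frac{\beta}{1+\beta}.$$
Constants may depend on $p,d,\beta,A$ and the constants in Assumption 3.1.

### 3.1. The Deep Network Estimator

Split the sample into three equal parts.

1. From the first part, compute the eigenfunctions $\psi_1,\dots,\psi_{n/3}$ of the empirical covariance operator. The network inputs are the scores $\langle x,\psi_j\rangle$, clipped to $[-n,n]$.
2. Let $\mathcal N(S)$ consist of the ReLU networks with depth at most $(\log n)^6$ and at most $S$ nonzero parameters, each bounded by $n^5$, with output clipped to $[-1,1]$. For every power of two $S\le n$, fit least squares over $\mathcal N(S)$ on the second part.
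3. Let $\hat f$ be the fit with the smallest squared error on the third part.

This procedure uses none of $a,p,d,\beta,A$.

**Theorem 3.4.** *Under Assumption 3.1, for all large $n$,*
$$\sup_{f\in\mathfrak F(d,\beta)}\mathbb E\,\mathfrak R(\hat f,f)\le Cn^{-\gamma}(\log n)^C.$$

The difficulty is that the statistics in (1) need not be compatible. The statistic of a large group may be an intractable function of its scores, and the statistics of its children need not determine it.

To address this, define a *tree program* on a hierarchy as follows. Each leaf $\{k\}$ computes a state from the $k$th coordinate. Each other non-root node reads its state from a table indexed by the states of its children. The root reads a real output from such a table.

**Lemma 3.5.** *Let $Z_1,\dots,Z_K$ be independent real random variables, $K\ge2$, and let $g$ be bounded and measurable. For each non-root node $I$ of a hierarchy, let $T_I(Z_I)$ take at most $W_I$ values, and put*
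$$\delta_I^2=\mathbb E\operatorname{Var}\{g(Z)\mid T_I,Z_{I^c}\}.$$
*There is a tree program $\tilde g$, with at most $W_I$ states at node $I$ and outputs in the range of $g$, such that*
$$\mathbb E\{g(Z)-\tilde g(Z)\}^2\le4\sum_I\delta_I^2.$$

The lemma explains the exponent. Accuracy $\eta$ calls for $K\approx\eta^{-2/\beta}$ scores and for accuracy $\eta/\sqrt K$ at each node. The tables then have about $K(\sqrt K/\eta)^d$ entries, and equating this with $n\eta^2$ gives $\eta^2=n^{-\gamma}$. The triangle inequality would require accuracy $\eta/K$ at each node and would give a smaller exponent.

### 3.2. Minimax Optimality

**Theorem 3.6.** *Under Assumption 3.1, if $\beta\ge pa$, then for all large $n$,*
$$\inf_{\tilde f}\sup_{f\in\mathfrak F(d,\beta)}\mathbb E\,\mathfrak R(\tilde f,f)\ge cn^{-\gamma}(\log n)^{-\beta-4}.$$
*The infimum is over all estimators, including those that know $\Gamma$.*

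The first factor of $\gamma$ is the exponent of Stone (1982) for Lipschitz functions of $d$ variables. When $\beta=a+2b-1$, the second is the exponent for functional linear regression with slope coefficients of order $k^{-b}$ (Zhou et al., 2026, Theorem 3.4).

With finitely many indices, the nonparametric and truncation errors add, as in Proposition A.1 of that paper. When every score can enter nonlinearly, the exponents multiply. In particular, with no truncation assumption beyond Hölder continuity, the minimax exponent is
$$\frac{2}{2+d}\cdot\frac{pa}{1+pa}.$$

### 3.3. Is Depth Necessary?

Call an estimator *linear* if it has the form $\sum_iY_iw_i(\cdot)$, with weights depending only on the covariates. This includes kernel smoothers, nearest neighbors, local polynomials and kernel ridge regression, when their tuning does not use the responses.

**Theorem 3.7.** *Under Assumption 3.1, let $\nu=\max\{\beta,p(a+1)\}$.*

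*(a) Every linear estimator has maximal risk at least $c(\log n)^{-\nu}$ over $\mathfrak F(d,\beta)$.*

*(b) For every $N\ge2$ there is $f\in\mathfrak F(d,\beta)$ such that*
$$\mathbb E\Big\{f(X)-\sum_{i=1}^N\varphi_i(\langle X,\theta_i\rangle)\Big\}^2\ge c(\log N)^{-\nu}$$
*for all curves $\theta_i$ and all functions $\varphi_i$ for which the summands are square integrable.*

*(c) Suppose there are constants $D,C$ with the following property. For each $\tau\in(0,1/2)$, every $f\in\mathfrak F(d,\beta)$ is approximated to root mean squared error $\tau$ by a ReLU network of depth $D$ with at most $\tau^{-C}$ parameters, each bounded by $\tau^{-C}$, whose inputs are inner products of $X$ with unit vectors. Then the nonuniform circuit classes $\mathsf{TC}^0$ and $\mathsf{NC}^1$ coincide.*

For $p=1$ and $\beta\le a+1$, the bound in (a), and that in (b) with $N$ polynomial in $n$, equal Liu's minimax rate for *all* bounded Lipschitz functionals. These methods therefore cannot improve on that rate by exploiting finite predictive dimension. Part (b) allows arbitrary weights and activations, so it also covers functional projection pursuit.

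Under the standard conjecture $\mathsf{TC}^0\ne\mathsf{NC}^1$, part (c) excludes polynomial rates for networks of any fixed depth with polynomial size and weights. Vardi & Shamir (2020) explain why unconditional statements of this kind meet barriers from circuit complexity. By Theorem 3.4, polylogarithmic depth suffices.

## 4. Examples

We use Pierce's quantization bound (Graf & Luschgy, 2000, Section 6). It states that a random vector in $\mathbb R^q$ with bounded third moment can be rounded to $W$ values with mean squared error $O(W^{-2/q})$.

Suppose that $f(X)$ depends on $\zeta_I$ only through such a vector $V(\zeta_I,R)$, and is uniformly $p$-Hölder in $V$. Then $I$ has predictive dimension at most $q/p$. In particular, every singleton has dimension at most $1/p$. If every initial segment has such a $q$-dimensional summary, the hierarchy that splits $[j]$ into $[j-1]$ and $\{j\}$ gives $d=(q+1)/p$.

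Below, $\xi_k$ are the principal component scores, $g$ is bounded and $p$-Hölder, $A$ is large enough, and $f$ is rescaled if necessary.

**Index models.** For $f=g(\langle X,\theta_1\rangle,\dots,\langle X,\theta_q\rangle)$, the partial inner products are a summary. Hence $d=(q+1)/p$ at every truncation level.

**Additive and radial models.** Let $f=g\{\sum_kf_k(\xi_k)\}$, with centered components whose Lipschitz constants are square summable, or let $f=g(\|X\|)$. Partial sums or partial norms give $d=2/p$ and $\beta=pa$.

The two hypotheses behind Theorem 3.8 of Zhou et al. (2026) are radial. Their logarithmic lower bound at the origin therefore holds on $\mathfrak F(2/p,pa)$, although prediction over that class converges polynomially.

**Recursions of arbitrary length.** Let $s_0=0$, $s_k=g_k(s_{k-1},\xi_k)\in[-1,1]$ and $f=s_L$. Suppose that $g_k$ is $1$-Lipschitz in its first argument and $c_k$-Lipschitz in its second, with $\sum_k c_k^2\le1$. Then $p=1$, $d=2$ and $\beta=a$, uniformly in $L$.

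**Dynamics driven by the curve.** Let $X$ be Brownian motion and $f=Z(1)$, where $Z'(t)=F\{t,Z(t),X(t)\}$ and $Z(0)=0$. Here $F$ is bounded, uniformly Lipschitz in its last two arguments, and only measurable in $t$. This includes $f=\int F\{t,X(t)\}\,dt$.

Expand $X$ in its increments over $K$ equal bins. The remainder consists of Brownian bridges and has covariance norm $(\pi K)^{-2}$. The first $j$ increments are summarized by $\{X(j/K),Z(j/K)\}$. Gronwall's inequality and Lemma A.1 give $p=1$, $d=3$ and $\beta=2$.

One estimator converges polynomially in all of these models without being told which one holds. Individual submodels may admit faster rates.

## Impact Statement

This work is theoretical. It concerns global least squares minimizers and makes no claim about the cost of finding them. The logarithmic factors are not optimized, smoothness beyond Lipschitz continuity is not exploited, and for $\beta<pa$ only the upper bound is proved.

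## A. Proofs of Theorems

We use Lemma 3.5 and the following three lemmas. All four are proved in Appendix B.

**Lemma A.1.** *If $f$ satisfies Assumption 3.2 and $Q$ is a Gaussian element with $\|\operatorname{Cov}Q\|_{\rm op}\le h^2$, then $\operatorname{Var}f(Q)\le4h^{2p}$.*

**Lemma A.2.** *Consider a tree program whose leaves read their states from tables indexed by integer inputs. Suppose that all its tables together have at most $M$ entries, each of $O(\log M)$ bits. Then it is computed by a Boolean circuit of fan-in two, size $M(\log M)^{O(1)}$ and depth $O(\log^5M)$.*

**Lemma A.3.** *Let $z_k=\xi_k/\sqrt{\lambda_k}$ and $f=\eta F(z_1,\dots,z_L)$, where $|F|\le1$, $F$ is $\Lambda$-Lipschitz, and*
$$\eta\le\min\big\{L^{-\beta/2},\ \tfrac12(\sqrt{\lambda_L}/\Lambda)^p\big\}.$$
*Suppose there is a binary hierarchy on $[L]$ with the following property. For every non-root node $I$ and $\delta\in(0,1]$, some $T(z_I)$ with at most $(2/\delta)^{d/2}$ values satisfies $\mathbb E\operatorname{Var}(f\mid T,z_{I^c})\le\delta^2$. Then $f\in\mathfrak F(d,\beta)$.*

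*Proof of Theorem 3.4.* Fix $f\in\mathfrak F(d,\beta)$ and set
$$\eta=n^{-\gamma/2},\quad h=\eta^{1/p},\quad K=\lceil\eta^{-2/\beta}\rceil,\quad\delta=\frac{\eta}{\sqrt K},\quad J=\lceil h^{-2/a}\rceil,\quad M=K\delta^{-d}.$$
Since $d\ge2/p$, we have $h^{-2}\le\eta^{-d}\le n^{d/(2+d)}$. Consequently
$$M\asymp n\eta^2,\qquad KJ+K/h\lesssim M,\qquad J=o(n).\tag{2}$$
We construct a network with $M(\log n)^{O(1)}$ parameters and squared error $O(\eta^2)$.

**Step 1: estimated scores.** For a centered Gaussian element with covariance $G$, Koltchinskii & Lounici (2017) show that the empirical covariance of $m$ observations satisfies
$$\|\hat G-G\|_{\rm op}\le C\|G\|_{\rm op}\sqrt{(r+t)/m},\qquad r=\operatorname{tr}G/\|G\|_{\rm op},$$
with probability at least $1-e^{-t}$, whenever $t\ge1$ and $r+t\le m$.

Apply this to $(\Gamma+h^2)^{-1/2}X$, for which $\|G\|_{\rm op}\asymp1$ and $r\lesssim J$. With probability at least $1-1/n$,
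$$\tfrac12(\Gamma+h^2)\preceq\hat\Gamma+h^2\preceq2(\Gamma+h^2).$$
Let $\Pi$ project onto $\psi_1,\dots,\psi_J$. On this event,
$$\|(1-\Pi)\Gamma(1-\Pi)\|_{\rm op}\le2(\hat\lambda_{J+1}+h^2)\le4(\lambda_{J+1}+h^2)\lesssim h^2.\tag{3}$$
The complementary event contributes $O(1/n)$ to the risk. From now on, condition on a first subsample satisfying (3), and let $X$ be a new curve.

**Step 2: an affine layer for the unknown expansion.** Take the expansion $(\zeta,R)$ and the hierarchy from Assumption 3.3. Let $U=(\langle X,\psi_j\rangle)_{j\le J}$ and $V=U+hN$, where $N$ is an independent standard normal vector.

Given $V$, the curve $X$ is Gaussian with covariance at most
$$\operatorname{Cov}\Big(X-\sum_jV_j\psi_j\Big)=(1-\Pi)\Gamma(1-\Pi)+h^2\Pi.$$
Let $(\zeta',R')$ be a conditionally independent copy of $(\zeta,R)$ given $V$, and put $X'=\sum_k\zeta'_kv_k+R'$. Then $(\zeta',R')$ has the law of $(\zeta,R)$. By (3) and Lemma A.1,
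$$\mathbb E\{f(X)-f(X')\}^2=2\,\mathbb E\operatorname{Var}\{f(X)\mid V\}\lesssim\eta^2.\tag{4}$$

By Gaussian regression, $\zeta'=BV+b_0$ with $b_0$ independent of $(X,N)$. Since $B\operatorname{Cov}(V)B^\top\preceq I_K$ and $\operatorname{Cov}V\succeq h^2I_J$, we have $\|B\|_{\rm op}\le1/h$. Thus
$$\zeta'=BU+b,$$
where $b=b_0+hBN$ is centered Gaussian, is independent of $X$, and has coordinate variances at most one.

**Step 3: a tree program.** For a curve $\rho$, put $g_\rho(z)=f(\sum_kz_kv_k+\rho)$. If $\rho$ is drawn independently from the law of $R$, then
$$\mathbb E\{f(X')-g_\rho(\zeta')\}^2=2\,\mathbb E\operatorname{Var}\{f(X)\mid\zeta\}\le2A\eta^2.\tag{5}$$
For each non-root node take the statistic $T_I$ from (1) at accuracy $\delta$, and define
$$\delta_I^2(\rho)=\mathbb E\operatorname{Var}\{g_\rho(\zeta)\mid T_I(\zeta_I,\rho),\zeta_{I^c}\}.$$
The mean of $\sum_I\delta_I^2(\rho)$ over $\rho$ is at most $2K\delta^2=2\eta^2$. By (4) and (5), we can therefore fix $\rho$ with
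$$\mathbb E\{f(X)-g_\rho(\zeta')\}^2+\sum_I\delta_I^2(\rho)\lesssim\eta^2.$$
Lemma 3.5 gives a tree program $\tilde g$ with $|\tilde g|\le1$ and $\mathbb E\{g_\rho(\zeta)-\tilde g(\zeta)\}^2\lesssim\eta^2$. By Assumption 3.3(ii), each of its tables has at most $(A/\delta)^d$ entries.

**Step 4: discretizing the leaves.** Partition $\mathbb R$ by the grid $h\mathbb Z$. For each $k$ and each interval, independently draw a representative from the standard normal law conditioned on that interval. Let $\zeta''_k$ be the representative of the interval containing $\zeta'_k$.

Then $\zeta''\sim N(0,I_K)$, and the differences $\zeta'_k-\zeta''_k$ are independent, centered and bounded by $h$. Since $\sum_k\|v_k\|^2\le\operatorname{tr}\Gamma$, Jensen's inequality gives
$$\mathbb E\{g_\rho(\zeta')-g_\rho(\zeta'')\}^2\le(h^2\operatorname{tr}\Gamma)^p\lesssim\eta^2.$$
Together with Step 3, this shows that $\mathbb E\{f(X)-\tilde g(\zeta'')\}^2\lesssim\eta^2$.

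Let $\mathcal E$ be the event that some $|U_j|$ exceeds $n$, some $|b_k|$ or $|\zeta'_k|$ exceeds $\log n$, or some $\zeta'_k$ lies within $n^{-4}$ of the grid. Gaussian tail bounds and (2) give $\mathbb P(\mathcal E)\lesssim1/n$. We may thus fix $b$ and the representatives so that
$$\mathbb E_X\big[\{f(X)-\tilde g(\zeta'')\}^2+\mathbf 1_{\mathcal E}\big]\lesssim\eta^2.\tag{6}$$
For large $n$ the left side is below one, which forces $\max_k|b_k|\le\log n$.

**Step 5: the network.** The first layer computes $\zeta'=BU+b$ with $O(KJ)$ parameters. For each grid point $t\in[-\log n,\log n]$, the function
$$\{n^4(\zeta'_k-t)\}_+-\{n^4(\zeta'_k-t)-1\}_+$$
equals $\mathbf 1\{\zeta'_k>t\}$ outside $\mathcal E$. The binary digits of the interval index of $\zeta_k'$ are affine combinations of these indicators.

Outside $\mathcal E$, the value $\tilde g(\zeta'')$ is computed from these indices by a tree program with
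$$O(K\delta^{-d}+Kh^{-1}\log n)=O(M\log n)$$
entries. Round its outputs to precision $1/n$ and apply Lemma A.2. ReLU units compute Boolean gates exactly, and arranging the circuit in layers multiplies its size by at most a constant times its depth.

By (2), the resulting network belongs to $\mathcal N(S)$ for a power of two $S\le M(\log n)^C\le n$. By (6), its squared error is $O(\eta^2)$.

**Step 6: estimation.** We use Lemma 4 of Schmidt-Hieber (2020). Suppose that $f$ and a class $\mathcal G$ are bounded by one, and that $\mathcal G$ has a supremum-norm $1/n$-net of cardinality $N_0$. Then least squares over $\mathcal G$, on a sample of size proportional to $n$, has risk at most
$$4\inf_{g\in\mathcal G}\mathfrak R(g,f)+C(1+\log N_0)/n.\tag{7}$$
The lemma allows any design law on a cube, so it applies to $\mathcal L^2[0,1]$ through a Borel isomorphism.

After unused units are removed, $\mathcal N(S)$ has at most $n^{CS}$ sparsity patterns. On the clipped inputs, the output is Lipschitz in the parameters with constant $n^{C(\log n)^6}$. Hence $\log N_0\lesssim S(\log n)^7$.

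By (2) and (7), the fit with the value of $S$ from Step 5 has risk $O\{\eta^2(\log n)^C\}$. Finally, apply (7) on the third subsample to the $O(\log n)$ fitted networks. $\square$

*Proof of Theorem 3.6.* Set $\ell=\lceil\log_2n\rceil$ and
$$G=\lceil n^{\gamma/\beta}\rceil,\qquad\delta_0=G^{-(1+\beta)/2},\qquad m=\lfloor\log_2\delta_0^{-d/2}\rfloor,\qquad\eta=(\ell G)^{-\beta/2}\ell^{-2}.$$
For large $n$, $1\le m\le\ell$. Divide the first $L=2mG$ standardized scores into $G$ blocks $B_1,\dots,B_G$ of length $2m$.

For each block choose an odd function $\omega_j:\{\pm1\}^{2m}\to\{\pm1\}$. This leaves $M=G4^m/2$ free signs. Define
$$t_j=\omega_j(\operatorname{sign}z_{B_j})\min\Big\{1,\,4\ell\min_{k\in B_j}|z_k|\Big\},\qquad F_\omega=\frac1{\sqrt G}\sum_{j=1}^Gt_j,\qquad f_\omega=\eta\,\operatorname{clip}(F_\omega/4),$$
where clipping is to $[-1,1]$. The $t_j$ are independent, centered and bounded by one, so
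$$\mathbb P(|F_\omega|>t)\le2e^{-t^2/2}.\tag{8}$$
The same bound holds for the partial sums of $F_\omega$.

**Membership.** Each $t_j$ is $4\ell$-Lipschitz on every orthant and vanishes on the orthant boundaries. It is therefore $4\ell$-Lipschitz everywhere, and so is $F_\omega$ by Cauchy–Schwarz. Since $\beta\ge pa$, the bound on $\eta$ in Lemma A.3 holds for large $n$.

Choose a binary hierarchy that first separates the blocks, then splits each block into halves of length $m$, and then splits the halves arbitrarily. There are two kinds of nodes.

If $I$ is a union of blocks, round its partial sum to $\lfloor1/\delta\rfloor$ values. By (8) and Pierce's bound, the root mean squared loss is $O(\eta\delta)$, which is at most $\delta$ for large $n$.

If $I$ lies within a half block, changing $z_I$ changes $f_\omega$ by at most $\eta/\sqrt G\le\delta_0$. A constant statistic therefore suffices when $\delta\ge\delta_0$. When $\delta<\delta_0$, record the signs of $z_I$ and round $\min\{1,4\ell\min_{k\in I}|z_k|\}$ to $\lceil\delta_0/\delta\rceil$ values. The loss is at most $\delta$. Because $d\ge2$, the number of values is at most
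$$2^m\cdot2\delta_0/\delta\le2\delta_0^{-d/2}(\delta_0/\delta)^{d/2}\le(2/\delta)^{d/2}.$$
Lemma A.3 now gives $f_\omega\in\mathfrak F(d,\beta)$.

**Separation.** The Varshamov–Gilbert lemma provides at least $2^{M/8}$ choices of $\omega$, any two of which differ in at least $M/8$ free signs. The magnitude of $t_j$ is independent of the score signs, and it equals one with probability at least $1-m/(\ell\sqrt{2\pi})\ge0.6$. Hence
$$\|F_\omega-F_{\omega'}\|_2^2\ge4\cdot0.6/8=0.3.$$
By (8), clipping $F_\omega$ at $\pm4$ changes it by less than $0.01$ in $L^2$. It follows that $\|f_\omega-f_{\omega'}\|_2\ge\eta/8$.

**Information.** The Kullback–Leibler divergence between any two of the corresponding sample laws is at most $2n\eta^2$. Also
$$M\asymp G^{1+d(1+\beta)/2},\qquad n\le G^{\beta/\gamma}\asymp G^\beta M.$$
Therefore $n\eta^2=o(M)$. Fano's inequality (Tsybakov, 2009, Theorem 2.5) bounds the minimax risk below by $c\eta^2\asymp n^{-\gamma}(\log n)^{-\beta-4}$. $\square$

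*Proof of Theorem 3.7.* **(a)** We use the dimension argument of Barron (1993). Let $\Phi$ be the standard normal distribution function, $m=\lceil\log_2(2n+1)\rceil$ and $\eta=cm^{-\nu/2}$. For nonzero $\sigma\in\{0,1\}^m$, put
$$f_\sigma=\eta\cos\Big\{2\pi\sum_{k=1}^m\sigma_k\Phi(z_k)\Big\}.$$
The cosine is $O(\sqrt m)$-Lipschitz in $z$. For any group, rounding its partial sum modulo one to $\lfloor1/\delta\rfloor$ values loses $O(\eta\delta)$. Lemma A.3 applies when $c$ is small.

The $f_\sigma$ are orthogonal, each with squared norm $\eta^2/2$. Given the covariates, a linear estimator lies in a space of dimension at most $n$ that does not depend on $\sigma$. By Bessel's inequality, its error averaged over $\sigma$ is at least
$$\frac{\eta^2}{2}\Big(1-\frac{n}{2^m-1}\Big)\ge\frac{\eta^2}4.$$

**(b)** Write the first $2m$ standardized scores as $(y,z)\in\mathbb R^m\times\mathbb R^m$, and let
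$$F(y,z)=\cos\Big(\sum_{k=1}^m\sin y_k\sin z_k\Big),\qquad f=\eta F,\qquad\eta=cm^{-\nu/2}.$$
Then $|\nabla F|^2\le m$. Use a binary hierarchy that keeps each pair $(y_k,z_k)$ together until the last split. Round the sine at each leaf and the partial sum modulo $2\pi$ at every other node. As in (a), Lemma A.3 applies.

The integral operator with kernel $e^{i\sin y\sin z}$ on one-dimensional Gaussian $L^2$ has Hilbert–Schmidt norm one and is not of rank one. Its operator norm $\kappa$ is therefore less than one. The kernel $F$ is the real part of its $m$th tensor power, so it has operator norm at most $\kappa^m$. Moreover, $\|F\|_2^2\to1/2$ as $m\to\infty$, because $|\mathbb Ee^{2i\sin y_1\sin z_1}|<1$.

Let $Q$ be the orthogonal projection onto functions that are polynomials of degree at most $8m$ in $y$, with arbitrary dependence on $z$. The Hermite expansion gives
$$\|(1-Q)F\|_2^2\le\frac{\mathbb E|\nabla_yF|^2}{8m}\le\frac18.$$

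Condition on all remaining scores, and let $H$ be the shallow network divided by $\eta$. Its $i$th summand depends on $y$ only through $\langle w_i,y\rangle$ for some unit vector $w_i$. Hence $QH\in E\otimes L^2(z)$, where $E$ is spanned by the Hermite polynomials of degree at most $8m$ in these $N$ linear forms.

Since $\dim E\le N(8m+1)$, the projection of $F$ onto $E\otimes L^2(z)$ has squared norm at most $N(8m+1)\kappa^{2m}$. Thus
$$\|F-H\|_2^2\ge\|QF-QH\|_2^2\ge\|F\|_2^2-\tfrac18-N(8m+1)\kappa^{2m}.$$
This is at least $1/4$ for $m=\lceil C\log N\rceil$ with $C$ large. Multiplying by $\eta^2$ proves (b).

**(c)** Divide $\mathbb R$ into $120$ intervals of equal Gaussian probability, labeled by the symmetric group $S_5$. Let $\pi(z)$ be the label of $z$, and let $\Delta(z)$ be its distance to the interval endpoints. Put
$$f=\eta\,\mathbf 1\{\pi(z_1)\cdots\pi(z_m)=\mathrm{id}\}\,\min\Big\{1,\,10^6m\min_k\Delta(z_k)\Big\},\qquad\eta=m^{-C'}.$$
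The function $f/\eta$ is $10^6m$-Lipschitz in $z$. Split each $[j]$ into $[j-1]$ and $\{j\}$. For $\delta<\eta$, record the partial product and the rounded partial minimum, using $120\lceil\eta/\delta\rceil$ values. For $\delta\ge\eta$, record nothing. Lemma A.3 applies when $C'$ is large.

By hypothesis, a network of depth $D$, with size and weights polynomial in $m$, approximates $f$ to error $\eta/400$. By Markov's inequality and a union bound near the endpoints, it lies within $\eta/4$ of $\eta\mathbf 1\{\prod_k\pi(z_k)=\mathrm{id}\}$ except with probability $2\cdot10^{-4}$.

Given any word $w\in S_5^m$, use the randomization of Kilian (1988). Replace $w_k$ by $u_{k-1}^{-1}w_ku_k$, where $u_0=u_m=\mathrm{id}$ and the other $u_k$ are independent and uniform. The new word is uniform among words with the same product.

Draw in advance one conditioned normal value for every position and label, and draw the remaining scores independently. Select the values indicated by the new word. The resulting curve has density at most $120$ with respect to the law of $X$. The network therefore decides whether $\prod_kw_k=\mathrm{id}$, with margin $\eta/4$ and error probability at most $0.024$.

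Take the majority of $O(m)$ independent repetitions. By a union bound over the $120^m$ words and Gaussian tail bounds, the randomness can be fixed so that every word is decided correctly and all sampled values and remainders have norm at most $m$. Each network input is then a constant plus a sum of $m$ table entries.

Because of the margin, it suffices to evaluate the networks with polynomially many bits. Iterated addition, multiplication and comparison belong to $\mathsf{TC}^0$ (Chandra et al., 1984). The word problem of $S_5$ therefore belongs to nonuniform $\mathsf{TC}^0$. That problem is $\mathsf{NC}^1$-complete (Barrington, 1989), which proves (c). $\square$

## B. Proofs of Auxiliary Results

*Proof of Lemma 3.5.* For each non-root node $I$ and each value $t$ of $T_I$, draw a representative $w_{I,t}$ from the law of $Z_I$ given $T_I=t$. Make all draws independent of each other and of $Z$. Values of probability zero receive arbitrary representatives.

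List the non-root nodes as $I_1,\dots,I_N$, with children before parents, and put $Z^0=Z$. At step $j$, compute the state $s_j=T_{I_j}(Z^{j-1}_{I_j})$. Obtain $Z^j$ by replacing the coordinates in $I_j$ with $w_{I_j,s_j}$.

When an internal node is processed, its coordinates are exactly the representatives selected by its children. For fixed representatives, its state is therefore a function of their states. Likewise, $Z^N$ is a function of the states of the children of the root. Hence $\tilde g(Z)=g(Z^N)$ is a tree program with the required numbers of states.

Now average over the representatives as well as over $Z$. Those used at step $j$ are independent of $Z^0,\dots,Z^{j-1}$, so $(Z^j)$ is a Markov chain. Since the coordinates of $Z$ are independent, its $j$th transition resamples from the conditional law of $Z$ given $(T_{I_j},Z_{I_j^c})$. By induction, every $Z^j$ has the law of $Z$, and each pair $(Z^{j-1},Z^j)$ is exchangeable. The reversed chain consequently has the same transitions in reverse order.

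The function $\mathbb E\{g(Z)\mid T_{I_j},Z_{I_j^c}\}$ takes the same value, say $m_j$, at $Z^{j-1}$ and at $Z^j$. Define
$$D_j=g(Z^j)-m_j,\qquad D'_j=g(Z^{j-1})-m_j.$$
Both have second moment $\delta_{I_j}^2$, and
$$\mathbb E(D_j\mid Z^0,\dots,Z^{j-1})=0,\qquad\mathbb E(D'_j\mid Z^j,\dots,Z^N)=0.$$
Thus the $D_j$ are mutually orthogonal, and so are the $D'_j$. Since
$$g(Z^N)-g(Z^0)=\sum_jD_j-\sum_jD'_j,$$
we obtain $\mathbb E\{g(Z^N)-g(Z)\}^2\le4\sum_I\delta_I^2$. Some fixed choice of representatives achieves this bound. $\square$

*Proof of Lemma A.1.* The function $f_h(x)=\inf_y\{f(y)+h^{p-1}\|x-y\|\}$ is $h^{p-1}$-Lipschitz. Since $t^p\le h^p+h^{p-1}t$ for $t\ge0$, we have $0\le f-f_h\le h^p$. The Gaussian Poincaré inequality gives $\operatorname{Var}f_h(Q)\le h^{2p}$. The claim follows from the triangle inequality for standard deviations. $\square$

*Proof of Lemma A.2.* We combine three standard devices from parallel computation: sorting networks, heavy paths and pointer doubling.

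First, $O(M)$ simultaneous reads from an array of length $O(M)$ can be performed by a circuit of size $M(\log M)^{O(1)}$ and depth $O(\log^3M)$. Sort the entries and requests by address using the network of Batcher (1968), placing each entry before its requests. Copy each entry to those requests in $O(\log M)$ doubling steps. Then sort the requests back to their original positions.

At each internal node, call one child with the most leaves *heavy* and the others *light*. The heavy edges divide the tree into paths, each ending at a leaf. A route from the root to a leaf uses at most $\log_2M$ light edges. The paths can therefore be processed in $O(\log M)$ phases, so that all light children attached to a path have been evaluated in earlier phases. At the root, regard the address of the output entry as the state.

In a given phase, consider all pairs $(I,s)$ in which $I$ lies on a current path and $s$ is a possible state of $I$. There are $O(M)$ such pairs. If $I$ is the top of its path, let $(I,s)$ point to itself. Otherwise, look up the state that its parent would take given $s$ and the known states of the light children, and point to the corresponding pair. The required table addresses are computed by addition trees of depth $O(\log^2M)$.

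After $O(\log M)$ rounds of pointer doubling, the pair given by the actual state of the leaf points to the actual state at the top of its path. Each round is one batch of simultaneous reads. There are $O(\log^2M)$ rounds in total, which gives the stated size and depth. $\square$

*Proof of Lemma A.3.* With $t=\Lambda\|x-y\|/\sqrt{\lambda_L}$, we have
$$|f(x)-f(y)|\le\eta\min(2,t)\le2\eta t^p\le\|x-y\|^p.$$
Also $|f|\le\eta\le1$, so Assumption 3.2 holds.

Use the principal component expansion. The truncation bias is zero when $K\ge L$, and it is at most $\eta^2\le K^{-\beta}$ when $K<L$. This proves Assumption 3.3(i).

If $K\ge L$, attach the additional scores to the root as leaves of predictive dimension zero. If $K<L$, intersect every node with $[K]$ and delete empty and repeated nodes. Each $T(z_I)$ is then a function of $(z_{I\cap[K]},R)$. The conditioning variables in (1) determine $T$ and all scores outside $I$, so the loss does not increase.

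In both cases, every node has at most two children of positive dimension, each of dimension at most $d/2$. This proves Assumption 3.3(ii). $\square$
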